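# Random pivots in the Sylvester refinement of invariant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sylvester iteration of Hüper and Van Dooren refines a block triangular form whose $r$ diagonal blocks have disjoint spectra. We study its generic local convergence when the pivots are chosen uniformly at random. If the pivots are driven by Poisson clocks, the time needed to square the error has exactly the law of half the largest eigenvalue of a real Wishart matrix. It is asymptotic to $2r$ sweeps and has Tracy–Widom fluctuations. For almost every starting matrix near the triangular form, the number of correct digits asymptotically doubles every $\tau$ sweeps, where $(\frac12-o(1))r\le\tau\le(\frac23+o(1))r$. The main tool is a min-plus recursion that gives the exact order of any finite pivot sequence when the blocks are large enough.

*Keywords:* Non-symmetric eigenvalue problem; Sylvester sweep; Random pivoting; Order of convergence; Young tableaux; Last passage percolation

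## 1. Refining invariant subspaces in random order

Hüper and Van Dooren [10] refine a nearly block triangular matrix with $r$ diagonal blocks by visiting the $N=\binom r2$ blocks below the diagonal one at a time. Each visit solves a small Sylvester equation. They prove that such a sweep converges quadratically if the order of the visits is a standard Young tableau of staircase shape. Staircase tableaux are also the possible histories of the corner growth model of probability theory. This suggests a question: how fast is the method if each pivot is drawn at random?

We answer this question locally, in exact arithmetic, and for diagonal blocks with disjoint spectra. The results hold for both the unipotent and the orthogonal steps of [10]. Every pivot is given a Poisson clock of rate one, so a unit of time is a sweep of $N$ steps on average. Orders of convergence are those attained at generic matrices.

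1. For all block sizes, the time needed to reach order two has the law of $\frac12\|G\|_2^2$, where $G$ is a real $r\times(r-1)$ standard Gaussian matrix. Thus about $2r$ random sweeps do the work of one tableau sweep (Theorem 4.1).
2. For fixed $q$, order $q$ is reached at time $(\kappa_q+o(1))r$ if all blocks have size at least $q-1$, and no later otherwise. The constants solve an explicit variational recursion, with $\kappa_2=2$ and $\kappa_3=8/3$ (Theorem 4.2).
3. For all block sizes and almost every nearby starting matrix, the iteration converges almost surely with R-order exactly $2^{1/\tau}$ per sweep. The constant $\tau$ lies between $(\frac12-o(1))r$ and $(\frac23+o(1))r$ (Theorems 4.3 and 4.4).

The closest work after [10] is Mehl's analysis [15] of northeast directed sweeps in the non-symmetric Jacobi method. More recent refinement methods use a Newton-like step for the whole matrix [4] or cyclic pivots [2]. Detherage and Shah [7] obtain linear rates for random pivots in the Hermitian Jacobi method and related factorizations. Random matrix laws for halting times were proved by Deift and Trogdon [6], but there the randomness is in the input. Following the exponents of individual entries is a familiar device for the symmetric Jacobi method, see [14], and the link between staircase tableaux and corner growth is used in [3] for random sorting. We quote the known laws of last passage times [1,8,11,16]. What is new, to our knowledge, is the exact order of an arbitrary pivot sequence, the growth model with several interacting layers that it defines, and the resulting convergence theory.

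Section 2 defines the order of a pivot sequence and shows that it governs almost every orbit. Section 3 computes this order. Section 4 treats random pivots, and Section 5 discusses costs and what remains open.

## 2. Sylvester steps and the order of a word

Fix $r\ge3$ and block sizes $n_1,\dots,n_r$. Unmarked norms are Frobenius norms. We write $\operatorname{low}X$ for the strictly lower block triangular part of $X$, and $X^{[k]}$ for the submatrix $(X_{ij})_{i>k\ge j}$. Near the matrices considered below, $\|X^{[k]}\|$ is comparable to the error in the invariant subspace belonging to the first $k$ blocks [17].

**Assumption 2.1.** The matrix $A$ is block upper triangular, and its diagonal blocks have pairwise disjoint spectra.

Let $\mathcal V$ be the set of complex matrices satisfying this assumption. A *pivot* is a pair $(i,j)$ with $1\le j<i\le r$. The step at $(i,j)$ solves

$$X_{ii}p-pX_{jj}=X_{ij}\tag{1}$$

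and forms the matrix $L$ that differs from $I$ by the block $p$ in position $(i,j)$. The *unipotent step* returns $X'=LXL^{-1}$, whose modified blocks are

$$X'_{ik}=X_{ik}+pX_{jk}\ \ (k\ne j),\qquad X'_{kj}=X_{kj}-X_{ki}p\ \ (k\ne i),\qquad X'_{ij}=-pX_{ji}p.\tag{2}$$

The *orthogonal step* uses the factor $Q$ of $L=RQ$ instead of $L$, and so returns $R^{-1}X'R$. Here $R$ is block upper triangular and differs from $I$ only in the blocks

$$R_{jj}=(I+p^\top p)^{-1/2},\qquad R_{ji}=p^\top(I+pp^\top)^{-1/2},\qquad R_{ii}=(I+pp^\top)^{1/2}.\tag{3}$$

Reading the roots as power series makes both steps holomorphic near $\mathcal V$. We fix one of the two kinds of step. A *word* $w$ is a finite sequence of pivots, and $s_w$ is the corresponding composition of steps.

**Definition 2.1.** Let $o_k(w)$ be the supremum of the integers $q$ such that $s_w(A+\varepsilon E)^{[k]}=O(\varepsilon^q)$ for all $A\in\mathcal V$ and all $E$. The *order* of $w$ is $o(w)=\min_k o_k(w)$.

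Theorem 3.3 will show that $o(w)$ is finite. The Taylor coefficients in $\varepsilon$ are rational in $(A,E)$, so the order is attained for almost all real pairs. The expansion of $\operatorname{low}s_w(X)$ in the variables $\operatorname{low}X$ starts in degree $o(w)$. Hence

$$o(ww')\ge o(w)\,o(w').\tag{4}$$

A random sequence may neglect a pivot for a long time, so we need a neighborhood on which all words are defined. As in the theory of chaotic relaxation [5], a weighted norm provides one.

**Lemma 2.1.** *Let $A\in\mathcal V$. Let $K\ge1$ bound $\|A\|$ and the norms of the inverses of the operators $p\mapsto A_{ii}p-pA_{jj}$. There is $c>0$, depending only on the block sizes, such that on the complex ball $\|X-A\|<cK^{-2r-1}$ every $s_w$ is holomorphic and satisfies $\|s_w(X)-A\|\le1/(4K)$. Along any infinite pivot sequence, the iterates starting in this ball converge.*

**Proof.** Put $M=32rK^2$ and $\Phi(X)=\sum_{i>j}M^{i-j}\|X_{ij}\|$. Suppose that $\|X-A\|\le1/(4K)$, and write $\Phi=\Phi(X)$. For the step at $(i,j)$ put $\phi=M^{i-j}\|X_{ij}\|$. Then $\|X\|\le2K$ and $\|p\|\le2K\|X_{ij}\|$.

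In (2), the blocks $(i,k)$ and $(k,j)$ with $j<k<i$ add at most $8rK^2\phi/M=\phi/4$ to $\Phi$. The blocks $(i,k)$ with $k<j$ and $(k,j)$ with $k>i$ add at most $2K\phi\Phi$. The new pivot block contributes at most $8K^3\phi\Phi$. Thus

$$\Phi(X')\le\Phi-\tfrac34\phi+10K^3\phi\Phi .$$

Multiplication by a block upper triangular matrix moves blocks only upwards or to the right. For small $p$ we therefore have $\Phi(R^{-1}X'R)\le(1+C\|p\|)\Phi(X')$, where $C$ denotes constants depending only on the block sizes.

So if $K^3\Phi$ is below a suitable constant, either kind of step decreases $\Phi$ by at least $\phi/2$ and moves $X$ by at most $CK^2\phi$. Initially $\Phi\le CcK^{-3}$, so the total movement is at most $Cc/K$. For small $c$ the hypotheses persist by induction, and the result follows. □

**Lemma 2.2.** *Every real $A\in\mathcal V$ has a real neighborhood $U$ with the following property. Take any infinite pivot sequence whose prefixes $w_m$ have finite orders $q_m=o(w_m)$. For almost every $X\in U$ there is $C_X<\infty$ such that*

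$$q_m\le-\log_2\|\operatorname{low}s_{w_m}(X)\|\le C_X\,m^2q_m\qquad(m\ge1).$$

**Proof.** Let $\delta$ be the radius in Lemma 2.1, and let $U$ be the real ball of radius $\delta/2$. The map $e_m=\operatorname{low}\circ s_{w_m}$ has norm at most one on the complex ball of radius $\delta$. The Schwarz lemma gives $\|e_m(X)\|\le2^{-q_m}$ on $U$.

For the other inequality we first show that

$$\max_{\|X-A\|\le\delta/2}\|e_m(X)\|\ge C^{-q_m},\tag{5}$$

where $X$ is complex and constants do not depend on $m$. For $B\in\mathcal V$, choose an entry of $e_m(B+4\varepsilon E)$ whose coefficient $P_0(B,E)$ at $\varepsilon^{q_m}$ is not identically zero. Let $\Delta(B)$ be the product of the determinants of the Sylvester operators of $B$. This integer polynomial is primitive, since at $B_{ii}=t_iI$ it becomes a product of differences $t_i-t_j$.

Put $\mathcal R=\mathbb Z[B,E,1/\Delta]$. The series $(1+4x)^{\pm1/2}$ have integer coefficients. By induction on (1)–(3), every iterate differs from $B$ by a matrix over $4\varepsilon\mathcal R[[\varepsilon]]$. Hence $P_0\in\mathcal R$.

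By Cramer's rule, Lemma 2.1 applies at $B$ with $K=C(1+\|B\|)^C/|\Delta(B)|$. Cauchy's estimate gives $|P_0|\le(C\|E\|K^{2r+1})^{q_m}$. It follows that $P=\Delta^{(2r+1)q_m}P_0$ extends to a polynomial of degree at most $Cq_m$. By Gauss's lemma its coefficients are integers, so its maximum modulus on the unit polydisc is at least one.

A polynomial of degree $d$ that is bounded by one on a fixed ball is bounded by $C^d$ on that polydisc. Consequently $|P_0(B,E)|\ge C^{-q_m}$ at some point with $\|B-A\|\le\delta/4$ and $\|E\|\le\delta/16$. Cauchy's estimate on $|\varepsilon|=1$ now proves (5).

The functions $\psi_m=q_m^{-1}\log\|e_m\|$ are plurisubharmonic and nonpositive on the ball of radius $\delta$. By (5), no subsequence tends to $-\infty$ uniformly on compact sets. They are therefore bounded in $L^1_{\rm loc}$ [9, Theorem 3.2.12]. Thus $\psi=\sum m^{-2}\psi_m$ is plurisubharmonic and not identically $-\infty$. Such a function is finite at almost every real point. In one variable this holds because polar sets have length zero, and the general case follows by Fubini's theorem and induction on the dimension. At these points $\psi_m\ge m^2\psi$, as required. □

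## 3. Computing the order

### 3.1. A min-plus recursion

To a word we attach an array $v=v(w)$. We keep $v_{ab}=0$ for $a\le b$ and start from $v_{ab}=1$ for $a>b$. The pivot $(i,j)$ changes one entry:

$$v_{ij}\leftarrow\min\Big\{2v_{ij},\ \min_{k\ne i,j}(v_{ik}+v_{kj})\Big\}.\tag{6}$$

The triangle inequality $v_{ab}\le v_{ak}+v_{kb}$ holds initially and is preserved by (6). It implies that entries never decrease in time. It also implies that the array is nondecreasing downwards and to the left. Put

$$\nu(w)=\min_{a>b}v_{ab}=\min_k v_{k+1,k}.$$

**Theorem 3.1.** *For all block sizes and both kinds of step, $o_k(w)\ge v_{k+1,k}(w)$.*

**Proof.** By the triangle inequality, the matrices of power series with $X_{ab}=O(\varepsilon^{v_{ab}})$ form a ring $\mathcal O_v$. The starting matrix $A+\varepsilon E$ belongs to it. Suppose that $X\in\mathcal O_v$, and let $v'$ be the array after the pivot $(i,j)$. By (1), $p=O(\varepsilon^{v_{ij}})$, so $L^{\pm1}$ and $X'$ lie in $\mathcal O_v$. By (2), $X'_{ij}=O(\varepsilon^{2v_{ij}})$, so $X'\in\mathcal O_{v'}$. The block upper triangular matrices $R^{\pm1}$ lie in $\mathcal O_{v'}$ as well. Finally, $v_{ab}\ge v_{k+1,k}$ whenever $a>k\ge b$. □

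### 3.2. Sharpness

The terms in (2) have opposite signs, and cancellation could make the true order larger than (6) predicts. We remove the signs by a change of variables.

Let $D$ be an invertible diagonal matrix with distinct entries $d_\alpha$, and write $X=D(I-Y)$. For coordinates $\alpha$ in block $i$ and $\beta$ in block $j$, put

$$\theta_{\alpha\beta}=\frac{d_\beta}{d_\beta-d_\alpha}.$$

Set $\rho=D_i^{-1}pD_j$, $\gamma=-p$ and $z=\rho+\gamma$. With $\circ$ denoting the entrywise product, (1) and (2) become

$$\rho=\theta\circ z,\qquad\gamma=(1-\theta)\circ z,\qquad z=Y_{ij}+\rho Y_{jj}+Y_{ii}\gamma,\tag{7}$$

$$Y'_{ik}=Y_{ik}+\rho Y_{jk}\ \ (k\ne j),\qquad Y'_{kj}=Y_{kj}+Y_{ki}\gamma\ \ (k\ne i),\qquad Y'_{ij}=\rho Y_{ji}\gamma.\tag{8}$$

Start from $Y=Y_0+\varepsilon Y_1$, with $Y_0$ strictly block upper triangular. The diagonal blocks of $Y$ remain $O(\varepsilon)$. Hence (7) and (8) define power series for *any* array $\theta$, with coefficients polynomial in $\theta$. If $0\le\theta\le1$ and $Y_0,Y_1\ge0$, all coefficients are nonnegative, and $z\ge Y_{ij}$ coefficientwise.

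**Lemma 3.1.** *Let $\theta$ be a limit of arrays that come from matrices $D$. Suppose that running (7) and (8) along $w$ leaves a nonzero coefficient of $\varepsilon^m$ in $Y^{[k]}$. Then $o_k(w)\le m$ for both kinds of step.*

**Proof.** The coefficient remains nonzero for some actual $D$, and $D(I-Y_0)\in\mathcal V$. This settles unipotent steps.

For orthogonal steps let $S_\eta=\operatorname{diag}(\eta^aI_{n_a})_{a=1}^r$, and consider the map $X\mapsto S_\eta^{-1}s_w(S_\eta XS_\eta^{-1})S_\eta$. Its steps are given by (1)–(3), with $p^\top$ replaced by $\eta^{2(i-j)}p^\top$. Its Taylor coefficients tend to the unipotent ones as $\eta\to0$. So the coefficient in question is nonzero for some $\eta\ne0$. □

**Theorem 3.2.** *If all block sizes are at least $v_{k+1,k}(w)$, then $o_k(w)=v_{k+1,k}(w)$ for both kinds of step. In particular, $\nu(w)$ is the minimum of $o(w)$ over all choices of block sizes.*

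**Proof.** Define a second array $u$ with the same initial values as $v$. At the pivot $(i,j)$ put, for $l\ne i,j$,

$$u'_{il}=\min(u_{il},u_{ij}+u_{jl}),\qquad u'_{lj}=\min(u_{lj},u_{li}+u_{ij}),\qquad u'_{ij}=2u_{ij}.$$

Regard $u_{ab}$ as the length of an edge $a\to b$, and let $\bar u$ be the array of shortest path distances.

We claim that $\bar u\le v$. Suppose that a shortest simple path from $a$ to $b$ uses the edge $i\to j$, where $(a,b)\ne(i,j)$. Then this edge can be merged with the preceding or the following edge, and the new length of the merged edge is at most the sum of the old lengths. Therefore

$$\bar u'_{ab}\le\bar u_{ab}\qquad\text{for }(a,b)\ne(i,j).\tag{9}$$

This gives $\bar u'_{ij}\le\bar u_{il}+\bar u_{lj}$ for all $l\ne i,j$. Also $\bar u'_{ij}\le2\bar u_{ij}$: this is clear if the direct edge was a shortest path, and otherwise it follows from the preceding inequality. Comparison with (6) proves the claim. Since a path from $k+1$ to $k$ must cross the cut between them, there are $a>k\ge b$ with $m:=u_{ab}\le v_{k+1,k}$.

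It remains to produce a nonzero coefficient of $\varepsilon^m$ in $Y_{ab}$. Fill all blocks of $Y_0$ above the diagonal, and all blocks of $Y_1$ below it, with ones. Given a total order $\prec$ on the coordinates, let $\theta_{\alpha\beta}=1$ if $\alpha\prec\beta$, and $\theta_{\alpha\beta}=0$ otherwise. This array is the limit, as $t\to\infty$, of the arrays for $d_\alpha=t^{\operatorname{rank}\alpha}$.

We show that at every stage each pair $a\ne b$ has a walk $a=k_0,\dots,k_s=b$ and a map $\pi:\{1,\dots,s-1\}\to\{0,\dots,s\}$ with three properties.

- Consecutive terms of the walk differ, and it has exactly $u_{ab}$ descents.
- The map $\pi$ has no cycles.
- Whenever $\alpha_t$ is a coordinate in block $k_t$ for each $t$, and $\alpha_{\pi(t)}\prec\alpha_t$ for $0<t<s$, the entry $Y_{\alpha_0\alpha_s}$ has a positive coefficient at $\varepsilon^{u_{ab}}$.

Single edges serve initially. Each new value of $u$ corresponds to a product in (8), and we concatenate the walks of its factors. In $\rho Y_{jl}$, we send the junction to the start of the new walk. In $Y_{li}\gamma$, we send it to the end. In $\rho Y_{ji}\gamma$, we send the first junction to the start and the second to the end. The required factors $\theta$ and $1-\theta$ then equal one, and no cycle is created. Nonnegativity completes the induction.

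For our pair $a>b$, the walk consists of $m+1$ strictly increasing runs. The first run has indices $\ge a$ and the last has indices $\le b$, so no index occurs more than $m$ times. Since all blocks have size at least $m$, the $\alpha_t$ can be chosen distinct. Since $\pi$ has no cycles, a suitable order $\prec$ exists. Lemma 3.1 and Theorem 3.1 finish the proof. □

**Corollary 3.1.** *For all block sizes, $o_k(w)\ge2$ if and only if $v_{k+1,k}(w)\ge2$. Moreover, $o(w)\ge2$ if and only if some subsequence of $w$ lists every pivot once, from left to right in each row and from bottom to top in each column.*

**Proof.** Theorem 3.2 imposes no restriction when $v_{k+1,k}=1$. By (6), an entry rises above one at its first visit after its left and lower neighbors have done so. □

For words of length $N$ this is the tableau condition of [10], together with the generic necessity noted there.

We also need an upper bound for long words that is valid for small blocks. Put $c=\lceil r/2\rceil$. Call a word a *round* if it contains at least one of

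$$(r-1,1),(r-2,1),\dots,(c,1)\qquad\text{and}\qquad(r,2),(r,3),\dots,(r,c)\tag{10}$$

as a subsequence. Let $\ell(w)$ be the largest number of disjoint consecutive segments of $w$ that are rounds.

**Theorem 3.3.** *For all block sizes and both kinds of step, $o(w)\le2^{\ell(w)+1}$.*

**Proof.** Use one coordinate from each block. Set the other rows and columns of $Y$ to zero; they remain zero. We may thus treat $Y$ as an $r\times r$ matrix. Take $d_1=\eta$ and $d_r=-\eta$, keep the other entries of $D$ fixed, and let $\eta\to0$. In the limit,

$$\theta_{r1}=\tfrac12,\qquad\theta_{k1}=0,\qquad\theta_{rk}=1\qquad(1<k<r).$$

Call the pivots in the first column and the last row the *hook*. Start with ones above the diagonal, $\varepsilon$ on the hook, and zeros elsewhere. A step at $(k,1)$ changes only column $1$. A step at $(r,k)$ changes only row $r$. The step at $(r,1)$ changes only these two. So the other lower entries stay zero, their steps do nothing, and all coefficients are nonnegative.

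Now let $u_{ab}$ be the order of vanishing of $Y_{ab}$, with distances $\bar u$ as before. Inequality (9) still holds for $(a,b)$ in the hook. Indeed, the edge $k\to1$ can be merged with a preceding edge, and such an edge exists unless $(a,b)=(k,1)$. Symmetrically, $r\to k$ can be merged with a following edge, and $r\to1$ with either. Hence a distance on the hook can increase only at its own pivot. At all times,

$$\bar u_{k1}\le\bar u_{k+1,1},\qquad\bar u_{rk}\le\bar u_{r,k-1},\qquad\bar u_{r1}\le\bar u_{rc}+\bar u_{c1}.$$

If $\bar u_{r1}>2^{l+1}$ with $l\ge0$, then $\bar u_{c1}$ or $\bar u_{rc}$ exceeds $2^l$. Following the first two inequalities backwards, we see that one of the sequences (10) has occurred since $\bar u_{r1}$ first exceeded $2^l$. By induction, $\bar u_{r1}>2^l$ implies $\ell(w)\ge l$. A path from $r$ to $1$ contains a descending edge, so Lemma 3.1 gives $o(w)\le\bar u_{r1}\le2^{\ell(w)+1}$. □

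## 4. Random pivots

### 4.1. The algorithm

**Algorithm 4.1** (Randomized Sylvester refinement).

- Start from $X_0$ near a matrix $A$ satisfying Assumption 2.1.
- Draw a pivot uniformly, independently of all earlier pivots.
- Obtain $X_{m+1}$ from $X_m$ by the step at this pivot, and repeat.

The same sequence of pivots results if every pivot has an independent Poisson clock of rate one and is executed whenever its clock rings. Let $w(t)$ be the word executed up to time $t$.

For a pivot $J=(i,j)$, let $H_m(J)$ be the first time at which $v_J>m$; thus $H_0=0$. For $m\ge1$ put

$$F_m(J)=\max\Big\{H_{\lfloor m/2\rfloor}(J),\ \max_{\substack{j<k<i\\a+b=m,\ a,b\ge1}}\min\big(H_a(k,j),H_b(i,k)\big)\Big\},$$

ignoring an empty maximum. A *chain* is a sequence of pivots that moves one place up or one place to the right at each step.

**Lemma 4.1.** *For each fixed $m\ge1$ there are independent exponential variables $\omega_m(J)$ of mean one such that*

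$$H_m(J)=\max_{J'}\big(F_m(J')+G_m(J',J)\big).\tag{11}$$

*Here $J'$ ranges over the pivots weakly below and to the left of $J$, and $G_m(J',J)$ is the largest sum of $\omega_m$ along a chain from $J'$ to $J$, both ends included.*

**Proof.** The term $2v_{ij}$ in (6) and the terms with $j<k<i$ all exceed $m$ exactly from time $F_m(J)$ on. By monotonicity of the array, the other terms reduce to $v_{i+1,j}$ and $v_{i,j-1}$, where these exist. So $H_m(J)$ is the first ring of $J$ after the stopping time

$$\sigma_J=\max\{F_m(J),H_m(i+1,j),H_m(i,j-1)\}.$$

Put $\omega_m(J)=H_m(J)-\sigma_J$. Iterating this relation gives (11).

For $\lambda_J\ge0$, the processes

$$(1+\lambda_J)^{\mathbf 1\{H_m(J)\le t\}}\exp\big(-\lambda_J\min\{(t-\sigma_J)^+,\omega_m(J)\}\big)$$

are bounded martingales of finite variation without common jumps. Their product is a martingale. Letting $t\to\infty$ gives $\mathbb E\prod_Je^{-\lambda_J\omega_m(J)}=\prod_J(1+\lambda_J)^{-1}$, which is the asserted joint law. □

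Each layer $m$ is thus a corner growth process, with starting times supplied by the earlier layers. Different layers use the same clocks and are dependent. We shall not need their joint law.

### 4.2. Order two

**Theorem 4.1.** *Fix any block sizes and either kind of step. Let $T^{[k]}$ be the first time at which $o_k(w(t))\ge2$. Let $T$ be the first time at which $o(w(t))\ge2$, and let $S$ be the number of steps made by then. Then*

$$T^{[k]}\overset d=\|Z\|_2^2,\qquad T\overset d=\tfrac12\|G\|_2^2,\qquad\mathbb ES=N\,\mathbb ET.$$

*Here $Z$ is a complex $k\times(r-k)$ matrix and $G$ is a real $r\times(r-1)$ matrix, both with independent standard Gaussian entries of mean square one. As $r\to\infty$, both*

$$\frac{T-2r}{(2r)^{1/3}}\qquad\text{and}\qquad\frac{S/N-2r}{(2r)^{1/3}}$$

*converge in distribution to the Tracy–Widom law of the Gaussian orthogonal ensemble.*

**Proof.** Since $F_1=0$, Corollary 3.1 and Lemma 4.1 give

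$$T^{[k]}=G_1\big((r,1),(k+1,k)\big),\qquad T=\max_kT^{[k]}.$$

The first variable is the last passage time across a $k\times(r-k)$ rectangle of unit exponential weights. It has the law of $\|Z\|_2^2$ by [11, Proposition 1.4]. The second is the point-to-line last passage time on a staircase of side $r-1$. By Baik and Rains [1], it has the law of $\frac12\|G\|_2^2$; see [8, Section 2], where the weights have rate two.

Johnstone's theorem [12, Theorem 1.1] gives the Tracy–Widom limit for $\|G\|_2^2$, with centering $4(r-1)$ and scale $2^{4/3}(r-1)^{1/3}$. This proves the limit law of $T$.

Finally, $NT$ is a sum of $S$ unit exponential variables that are independent of $S$. Hence $\mathbb ES=N\mathbb ET=O(r^3)$, and $\mathbb E(T-S/N)^2=\mathbb ES/N^2=O(1/r)$. So $S/N$ has the same limit law. □

### 4.3. Higher orders

On the triangle $\Omega=\{(x,y):x,y\ge0,\ x+y\le1\}$ put

$$g(x,y)=(\sqrt x+\sqrt y)^2.$$

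This function is concave and homogeneous, hence superadditive. Set $f_1=0$ and define recursively

$$h_m(\xi)=\max_{0\le\xi'\le\xi}\big(f_m(\xi')+g(\xi-\xi')\big),$$

$$f_m(x,y)=\max_{\substack{x\le z\le1-y\\a+b=m,\ a,b\ge1}}\min\big(h_a(x,1-z),\,h_b(z,y)\big)\qquad(m\ge2).$$

Then $h_1=g$. The functions $h_m$ are continuous, symmetric in $(x,y)$, and nondecreasing in $m$. They satisfy

$$h_m(\xi)\ge h_m(\xi')+g(\xi-\xi')\qquad(\xi'\le\xi).\tag{12}$$

Put $\kappa_q=\max_\Omega h_{q-1}$, and give the pivot $J=(i,j)$ the position $\xi_J=\big((j-1)/r,\,(r-i)/r\big)$.

**Lemma 4.2.** *For all $m\ge1$ we have $h_m\le g+\frac23\log_2m$.*

**Proof.** Put $\lambda=\frac32\ln2$. We first prove that

$$e^{-\lambda g(x,1-z)}+e^{-\lambda g(z,y)}\ge e^{-\lambda g(x,y)}\qquad(x\le z\le1-y).\tag{13}$$

Let $\sigma=\sqrt x+\sqrt y$ and $\mu=(\sigma+\sqrt2)/2$. The numbers $\sqrt x+\sqrt{1-z}$ and $\sqrt z+\sqrt y$ are at least $\sigma$, and their sum is at most $2\mu$. Increasing them decreases the left side of (13). We may therefore replace them by $\mu\pm d$ with $0\le d\le\mu-\sigma$. The left side becomes

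$$2e^{-\lambda(\mu^2+d^2)}\cosh(2\lambda\mu d).$$

Its logarithm is concave in $d^2$, so it suffices to check the endpoints. At $d=\mu-\sigma$, one of the two terms equals the right side. At $d=0$, the inequality follows from

$$\mu^2-\sigma^2=\tfrac12+\tfrac{\sigma}{\sqrt2}-\tfrac34\sigma^2\le\tfrac23 .$$

Now argue by induction on $m$, the case $m=1$ being clear. Let $z,a,b$ attain $t=f_m(x,y)$. The induction hypothesis gives $a\ge e^{\lambda(t-g(x,1-z))}$ and $b\ge e^{\lambda(t-g(z,y))}$. By (13), $m\ge e^{\lambda(t-g(x,y))}$. Thus $f_m\le g+\frac23\log_2m$, and superadditivity of $g$ gives the same bound for $h_m$. □

Let $T_q$ be the first time at which $\nu(w(t))\ge q$. By Theorems 3.1 and 3.2, this is exactly the time at which order $q$ is reached if all blocks have size at least $q-1$. For other block sizes it is an upper bound.

**Theorem 4.2.** *For fixed $m$, as $r\to\infty$,*

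$$\max_J\big|H_m(J)/r-h_m(\xi_J)\big|\to0\quad\text{in probability}.$$

*Consequently $T_q/r\to\kappa_q$ in probability for each fixed $q\ge2$. We have $\kappa_2=2$, $\kappa_3=8/3$, and $\kappa_q\le2+\frac23\log_2(q-1)$.*

**Proof.** Rost's theorem [16] states that the last passage time across an $\lfloor xr\rfloor\times\lfloor yr\rfloor$ rectangle of unit exponential weights, divided by $r$, tends to $g(x,y)$. It implies

$$\max_{J',J}\big|G_m(J',J)/r-g(\xi_J-\xi_{J'})\big|\to0\quad\text{in probability}.\tag{14}$$

To see this, extend the weights beyond the staircase and fix a grid of small macroscopic mesh. Compare each rectangle with an inner and an outer rectangle whose corners lie on the grid. For rectangles thinner than two meshes, take a straight segment for the lower bound. The weights of all straight segments are within $o(r)$ of their lengths, with probability tending to one, by Cramér's bound and a union bound. Letting the mesh tend to zero proves (14).

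Suppose that the assertion holds for all layers below $m$. We claim that $F_m(J)/r-f_m(\xi_J)\to0$ uniformly. For $m=1$ both terms vanish. For $m\ge2$ and $i-j\ge2$, the values $z=k/r$ approximate all admissible $z$ within $2/r$. The additional term $H_{\lfloor m/2\rfloor}(J)$ does not affect the limit, since $h_{\lfloor m/2\rfloor}\le f_m$ by monotonicity. For $i-j=1$ only this term is present, and $f_m=h_{\lfloor m/2\rfloor}$ on the line $x+y=1$. Uniform continuity proves the claim. Now (11) and (14) give the assertion for layer $m$.

We have $T_q=\max_JH_{q-1}(J)$ and $\max_\Omega g=2$. Together with Lemma 4.2, this gives everything except $\kappa_3\ge8/3$. For that, take $\xi=(\frac12,\frac12)$, $\xi'=(\frac1{18},\frac1{18})$ and $z=\frac12$. Then

$$h_2(\xi)\ge g\big(\tfrac1{18},\tfrac12\big)+g\big(\tfrac49,\tfrac49\big)=\tfrac89+\tfrac{16}9=\tfrac83 .\qquad\square$$

### 4.4. Local convergence analysis

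**Theorem 4.3.** *Fix the block sizes and the kind of step. There are deterministic constants $\tau,\tau_r\in(0,\infty)$ such that, almost surely,*

$$\frac{\log_2o(w(t))}t\to\frac1\tau,\qquad\frac{\log_2\nu(w(t))}t\to\frac1{\tau_r}\qquad(t\to\infty).$$

*Uniformly in the block sizes, $r/2-O(\sqrt r)\le\tau\le\tau_r$. Moreover, the limit*

$$\tau_*=\lim_{r\to\infty}\frac{\tau_r}r=\lim_{q\to\infty}\frac{\kappa_q}{\log_2q}$$

*exists and satisfies $0.61\le\tau_*\le2/3$.*

**Proof.** The update (6) is monotone and homogeneous in $v$. Hence $\nu$ is supermultiplicative under concatenation of words, and the largest entry $v_{r1}$ is submultiplicative. By (4), $o$ is supermultiplicative too. Theorems 3.1 and 3.3 bound $\log_2\nu$ and $\log_2o$ by one plus the length of the word. Kingman's subadditive ergodic theorem [13] gives the two deterministic limits, and $\nu\le o$ gives $\tau\le\tau_r$.

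The successive completion times of rounds form a renewal process. Each increment is the minimum of two independent gamma variables, with shapes $r-c$ and $c-1$. Its mean is positive and equals $r/2-O(\sqrt r)$. By Theorem 3.3, $\tau$ is at least this mean.

Next fix $m$. Restart the array from its initial value each time its minimum exceeds $m$, and use supermultiplicativity. Alternatively, restart it each time $v_{r1}$ exceeds $m$, at which moment $v_{r1}\le2m$, and use submultiplicativity. The law of large numbers gives

$$\frac{\mathbb EH_m(r,1)}{\log_2(2m)}\le\tau_r\le\frac{\mathbb ET_{m+1}}{\log_2(m+1)}.$$

The time $T_{m+1}$ is at most a sum of $m$ copies of $T_2$, and $\mathbb ET_2^2=O(r^2)$ by Theorem 4.1. So $\tau_r<\infty$, and we may pass to expectations in Theorem 4.2:

$$\frac{h_m(0,0)}{\log_2(2m)}\le\liminf_r\frac{\tau_r}r\le\limsup_r\frac{\tau_r}r\le\frac{\kappa_{m+1}}{\log_2(m+1)}.\tag{15}$$

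To close the gap in (15), we show that for every $\epsilon>0$,

$$h_m(x,y)\le(1+\epsilon)h_m(0,y)+(1+1/\epsilon)x.\tag{16}$$

Assume (16) for all smaller indices. Every $z$ admissible at $(x,y)$ is admissible at $(0,y)$, so $f_m$ satisfies the same inequality. Now insert

$$g(x-x',y-y')\le(1+1/\epsilon)(x-x')+(1+\epsilon)(y-y')$$

into the definition of $h_m$, and use $f_m(0,y')+y-y'\le h_m(0,y)$. This proves (16).

Applying (16) in both variables gives $\kappa_{m+1}\le(1+\epsilon)^2h_m(0,0)+C_\epsilon$. The two outer terms of (15) are bounded by Lemma 4.2, so their difference tends to zero as $m\to\infty$. Thus both limits defining $\tau_*$ exist and agree. Lemma 4.2 gives $\tau_*\le2/3$.

For the lower bound put $\chi_m=h_m(\frac1{10},0)=h_m(0,\frac1{10})$. Take $z=\frac12$ and use (12), with $g(\frac1{10},\frac25)=\frac9{10}$. This gives

$$\chi_{a+b}\ge\min\big(\chi_a+\tfrac9{10},\ \chi_b+\tfrac25\big).$$

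Let $m_k=1$ for $k\le0$, and $m_k=m_{k-9}+m_{k-4}$ for $k>0$. By induction, $\chi_{m_k}\ge k/10$. Since

$$2^{-9/6.1}+2^{-4/6.1}<0.360+0.635<1,$$

we have $m_k=O(2^{k/6.1})$. Hence $\tau_*\ge0.61$. □

**Theorem 4.4.** *Let $A$ be real and satisfy Assumption 2.1. For almost every $X_0$ in a neighborhood of $A$, Algorithm 4.1 converges almost surely to a block upper triangular matrix, and*

$$\lim_{m\to\infty}\frac Nm\,\log_2\log\frac1{\|\operatorname{low}X_m\|}=\frac1\tau .$$

*Thus its R-order per sweep is $2^{1/\tau}$, where $(\frac12-o(1))r\le\tau\le(\frac23+o(1))r$ uniformly in the block sizes.*

**Proof.** The iterates converge by Lemma 2.1. For every pivot sequence and almost every $X_0$, Lemma 2.2 gives

$$\log_2\log\big(1/\|\operatorname{low}X_m\|\big)=\log_2o(w_m)+O(\log m).$$

Almost surely, the $m$th step occurs at time $(1+o(1))m/N$. Theorem 4.3 and Fubini's theorem now give the result. □

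## 5. Computational aspects

For bounded block sizes a step costs $\Theta(r)$ flops. A tableau sweep therefore squares the error in $\Theta(r^3)$ flops. Uniformly random pivots need $\Theta(r^4)$ flops, both for the first squaring and, on average, for each later doubling of the correct digits. Later doublings take at most about a third as long as the first, since the layers in (11) grow at the same time.

The loss comes from the blocks above the diagonal. If $A$ is block diagonal, a step changes no other lower block to first order. It is then enough to visit every pivot once, which takes $\ln N+O(1)$ sweeps on average.

For the first squaring, changing the sampling distribution does not remove the loss. Uniform sampling needs $(1+o(1))r^3$ steps on average by Theorem 4.1. No fixed distribution gains more than a factor $9/4$ asymptotically.

**Proposition 5.1.** *Let the pivots be independent with any common distribution. For all block sizes and both kinds of step, the expected number of steps needed to reach order two is at least $\frac49(r-1)^3$.*

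**Proof.** By Corollary 3.1 we may assume that every pivot $J$ has positive probability $\pi_J$. Give it a clock of rate $\pi_J$. The total rate is one, so the expected number of steps equals the expected time. As in Lemma 4.1, this time is the largest weight of a chain starting at $(r,1)$, where $\omega_1(J)$ now has mean $1/\pi_J$.

Let $\mathcal D_l$ be the set of the $l$ pivots with $i-j=r-l$. Choose a chain independently of the clocks, as follows. After $a$ upward moves and $b$ rightward moves, go up with probability $(a+1)/(a+b+2)$, and otherwise go right. This is Pólya's urn, so the chain is uniformly distributed on each $\mathcal D_l$. Two applications of the Cauchy–Schwarz inequality bound its expected weight from below:

$$\sum_{l=1}^{r-1}\frac1l\sum_{J\in\mathcal D_l}\frac1{\pi_J}\ \ge\ \sum_{l=1}^{r-1}\frac l{\pi(\mathcal D_l)}\ \ge\ \Big(\sum_{l=1}^{r-1}\sqrt l\Big)^2\ \ge\ \frac49(r-1)^3.\qquad\square$$

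Two questions remain open. We have no closed form for $\tau_*$, although the outer terms of (15) bracket it and converge to it. Also, Theorem 3.2 needs blocks that grow with the order. For fixed block sizes, in particular for the Schur form, we have therefore not shown that $\tau/r$ converges to $\tau_*$. We have only shown that it lies asymptotically between $1/2$ and $\tau_*$.
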